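# On-Policy Learning of Shortest Paths Can Diverge Unless It Barely Generalizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear V(0) and SARSA(0) are known to keep their weights bounded when every policy reaches the goal. In shortest-path problems some policies do not, and the learner must discover this for itself. This paper determines how much generalization a greedy learner can then tolerate. Suppose an update at one state moves the other values by a total fraction ε of its own size, and the problem has size L. If εL < 1/2, V(0) stays bounded and finishes every episode, and on deterministic problems it has a performance guarantee. If εL ≥ 20, its weights can diverge while its episodes grow geometrically longer. This happens even though learning is on-policy and the features are nearly orthonormal and represent every function exactly. Among nonnegative, local, shift-invariant approximators, only the lookup table is stable on all shortest-path problems.

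## 1 Introduction

Gordon [1] proved that trajectory-based SARSA(0) and V(0), with arbitrary linear features, converge to a bounded region. His theorem is a main source of the belief that linear on-policy control does not diverge. It assumes that every policy is proper, meaning that it reaches the terminal state.

Shortest-path problems [2] usually violate this assumption, since an agent can walk in circles. The customary answer is that learning during the episode supplies its own remedy: a loop looks worse each time it is traversed, so even a greedy agent eventually leaves it. For lookup tables, this is the principle behind LRTA\* [3] and real-time dynamic programming [4]. Boundedness of tabular Q-learning with improper policies is also known [5, 6]. In practice the principle is applied with function approximation as well, as in the textbook solution of the mountain-car task [7].

This paper shows that the principle survives only a vanishing amount of generalization, and finds that amount up to a constant factor. Below the threshold we prove boundedness and termination with no forced exploration. Above it, there is a deterministic problem in which every route to the goal is optimal and the only possible mistake is to stand still. The agent finishes every episode, but stands still for longer and longer, and its weights go to infinity. Eligibility traces and Boltzmann exploration do not prevent this. With discounting, the agent eventually stops moving altogether.

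Later stability theorems assume discounting [8, 9] or proper policies [10]. Guarantees for linear shortest-path problems concern specially designed optimistic algorithms [11]. The classical divergence examples use off-policy updates [12] or a nonlinear approximator [13], and the greedy examples of Fairbank and Alonso [14] have continuous states and actions. It is also known that generalization can erase optimistic initial values [15] and lead to poor policies [16, 17]. Our example is finite, linear and on-policy, has no approximation error, and is as close to a lookup table as such an example can be, up to a constant.

The results have limits. The constants 1/2 and 20 do not meet. The example uses one-way moves, and it covers SARSA when actions are represented by the states they lead to. Finally, taking a random action with a fixed positive probability makes every policy followed proper, which returns us to the setting of [1].

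## 2 The algorithms

A *shortest-path problem* has a set $S$ of $n$ states, a terminal state $T$, finitely many actions at each state, transition probabilities $P(y|x,a)$, and positive costs $c(x,a)$. We choose units so that $c\ge1$. We assume that some policy reaches $T$ with probability 1 from every state. The optimal cost $V^*$ is then finite and satisfies [2]

$$V^*(x)=\min_a\Big[c(x,a)+\sum_yP(y|x,a)V^*(y)\Big],\qquad V^*(T)=0 .$$

The *size* of the problem is $\max(n,\max_xV^*(x))$.

V(0) maintains estimates $V_t(x)=\phi(x)\cdot w_t$, with $V_t(T)=0$. In state $x_t$ it takes an action minimizing the bracket above with $V_t$ in place of $V^*$, breaking ties arbitrarily. It pays $c_t$, arrives at $y_t$, and updates

$$w_{t+1}=w_t+\alpha_t\delta_t\phi(x_t),\qquad \delta_t=c_t+V_t(y_t)-V_t(x_t).$$

If $y_t\ne T$, then $x_{t+1}=y_t$. Otherwise the episode ends and $x_{t+1}$ is a new start state. The policy changes within episodes, since a frozen greedy policy could loop forever even with a lookup table. The learning rates are deterministic and satisfy

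$$1\ge\alpha_0\ge\alpha_1\ge\cdots,\qquad \sum_t\alpha_t=\infty,\qquad\sum_t\alpha_t^2<\infty .$$

The features affect the values only through the kernel $K(x,y)=\phi(x)\cdot\phi(y)$, because

$$V_{t+1}=V_t+\alpha_t\delta_tK(\cdot,x_t).$$

For features of unit length, define the *overlap* to be

$$\max_x\sum_{y\ne x}|K(x,y)| .$$

A lookup table has overlap 0. If the overlap is less than 1, then $K$ is invertible and every function on $S$ is representable.

In a deterministic problem with unit costs, greedy SARSA(0) can represent an action by the features of the state it leads to. It then makes the same choices and updates as V(0), except that it omits the first update of each episode. This omission does not affect the proof of Lemma 4 below, so that counterexample applies to both algorithms.

Norms of functions on $S$ are maximum norms.

## 3 The result

The intuition is as follows. Suppose the agent at $x$ may either wait or move to $y$, at unit cost. While it waits, its TD error is 1, so $V(x)$ rises until it reaches $V(y)$. The agent has thereby performed a complete backup of $x$ from $y$, although it goes on to visit $y$ only once. In this way an on-policy learner can imitate asynchronous value iteration.

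Now suppose each state of a long chain receives a small push from generalization just after being raised to the level of its successor. The pushes add up along the chain. If the chain is longer than about $1/\epsilon$, their total exceeds the changes that caused them, and the process can repeat on a larger scale.

**Theorem 1**

*(a) Suppose $\epsilon L<1/2$. On every shortest-path problem of size at most $L$, for all features of overlap at most $\epsilon$ and all initial weights, with probability 1 the weights of V(0) stay bounded and every episode ends.*

*Suppose also that the problem is deterministic with start state $s$, that $w_0=0$, that $\sum_t\alpha_t^2$ is small enough, and that $t\alpha_t\to\infty$. Then the average cost of the first $k$ episodes has limit superior at most*
$$\frac{1+\epsilon L}{1-2\epsilon L}\,V^*(s).$$

*(b) Suppose $\epsilon L\ge20$ and $\epsilon\le1/4$. There are a deterministic problem of size at most $L$ and nonnegative features of overlap $\epsilon$ with the following property. If $w_0=0$ and $\alpha_0$ is small enough, then every episode ends, the episode lengths grow at least geometrically, and $\|w_t\|\to\infty$.*

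PROOF: For (a), write $V_t=K\nu_t$ and set $\nu_t(T)=0$. Step $t$ adds $\alpha_t\delta_t$ to $\nu_t(x_t)$ and leaves the other coordinates alone. Let

$$B_t=\max\big(1,\max_{u\le t}\|\nu_u\|\big).$$

Then $\|V_t-\nu_t\|\le\epsilon B_t$ and $|\delta_t|\le CB_t$. Here and in Lemma 2, $C$ denotes constants depending only on the problem.

Let $\xi_t$ be $\delta_t$ minus its expectation given the history and the chosen action. Define

$$\eta_\tau=\max_x\sup_{\tau\le u\le v}\Big|\sum_{t=u}^v\alpha_t\mathbf 1[x_t=x]\frac{\xi_t}{B_t}\Big|,\qquad \chi_\tau=\alpha_\tau+\sum_{t\ge\tau}\alpha_t^2 .$$

The variables $\xi_t/B_t$ are bounded martingale differences, so $\eta_\tau\to0$ with probability 1. Lemmas 1 and 2 bound $\nu_t$ from above and below. Together they give, for all $t\ge\tau$,

$$B_t\le B_\tau+L+\big(2\epsilon L+(L+1)\eta_\tau+C\chi_\tau\big)B_t .$$

For large $\tau$ the coefficient of $B_t$ on the right is less than 1, so $B_t$ is bounded. Hence so is $w_t=w_0+\sum_x(\nu_t-\nu_0)(x)\phi(x)$.

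Put $e_t=\mathbf 1[y_t=T]\,V_t(x_{t+1})$. By Lemma 3, the partial sums of $\sum_t\alpha_t(c_t-e_t)$ are bounded. Since $\sum_t\alpha_tc_t=\infty$, infinitely many $e_t$ are nonzero. Thus every episode ends.

Under the additional assumptions, $\eta_0=0$, $\nu_0=0$ and $2\epsilon n+C\chi_0<1$. Lemma 2 then gives $\nu_t>-B_t$, and Lemma 1 gives $\nu_t\le(1+2\epsilon B_t)V^*$. Consequently $B_t\le L/(1-2\epsilon L)$. Since $V^*\ge1$ on $S$,

$$V_t\le(1+3\epsilon B_t)V^*\le\frac{1+\epsilon L}{1-2\epsilon L}V^* .$$

Summation by parts turns the bound of Lemma 3 into $\sum_{u<t}(c_u-e_u)=O(1/\alpha_t)=o(t)$. Since $\sum_{u<t}c_u\ge t$, the total cost is $(1+o(1))\sum_{u<t}e_u$. Each completed episode contributes one term $V_u(s)$ to the last sum. This proves (a).

For (b), apply Lemma 4 with $\mu=2$, $N=\lceil6/\epsilon\rceil$ and $\theta=1/6$. Its hypothesis holds because $\rho\le1-\epsilon^2/2$, and so

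$$\rho^N\le e^{-3\epsilon}<1-2\epsilon\qquad(0<\epsilon\le1/4).$$

The lemma gives a divergent run with unit costs and initial values $V_0$ in $[0,1/3]$. Change the cost of each step $x\to y$ to $\frac32(1+V_0(y)-V_0(x))$, which lies in $[1,2]$. Started from zero weights, V(0) on the new problem makes the same choices and has values $\frac32(V_t-V_0)$.

The new optimal costs are at most $2(N+4)\le3N+2$. The number of states is $3N+2\le20/\epsilon\le L$. □

Familiar function approximators lie on the unstable side.

**Theorem 2**

*(a) Suppose the features can represent the constant function and the vectors $\phi(x)$ are linearly dependent. Then on some shortest-path problem using these features, the weights of V(0) are unbounded with probability 1, from every $w_0$. This remains true if step $t$ takes a random action with probability $p_t$, for any deterministic sequence $p_t\to0$.*

*(b) Suppose features on $\mathbb Z^m$ have kernel $K(x,y)=k(x-y)$, where $k\ge0$, $k(0)=1$, and $k$ tends to 0 at infinity. Then V(0) is almost surely bounded on all shortest-path problems with $S\subset\mathbb Z^m$, for all initial weights and learning rates, if and only if $k(x)=0$ for all $x\ne0$.*

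PROOF: Part (a) is elementary. Because constants are representable, the coefficients of a linear dependence sum to zero. Its positive and negative parts give distributions $P_+$ and $P_-$ with disjoint supports and the same mean feature vector.

Start each episode from $P_+$. At each state in its support, offer two actions: pay 1 and draw the next state from $P_+$, or pay 2 and draw it from $P_-$. States in the support of $P_-$ lead to $T$ at cost 1. The second action is never greedy, so by martingale convergence

$$\sum_{u<t}\alpha_u\mathbf 1[y_u=T]\le\sum_{u<t}\alpha_up_u+O(1)=o\Big(\sum_{u<t}\alpha_u\Big).$$

Bounded weights would now contradict Lemma 3.

In (b), sufficiency is Theorem 1(a) with $\epsilon=0$. Conversely, let $\epsilon=k(z)>0$ for some $z\ne0$. We have $\epsilon<1$, since otherwise the features would have period $z$. Place the states of Lemma 4 so that $b_i-a_i=z$ and all other distances are large. The resulting kernel is arbitrarily close to $K^\circ$, so the lemma applies. □

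The first two lemmas use the notation of the proof of Theorem 1(a). Lemma 1 combines the admissibility argument of [3, 4] with the treatment of noise in [5].

**Lemma 1** *For all $t\ge\tau$ and $x\in S$,*
$$\nu_t(x)\le\|\nu_\tau\|+\big(1+(2\epsilon+\eta_\tau)B_t\big)V^*(x)+\eta_\tau B_t .$$

PROOF: Put $B=B_t$. Define $\omega_\tau=0$ and

$$\omega_{u+1}(x)=\omega_u(x)+\alpha_u\mathbf 1[x_u=x]\,(\xi_u-\omega_u(x)).$$

For $v\le t$, the number $\omega_v(x)$ is a weighted sum of the terms $\alpha_u\mathbf 1[x_u=x]\xi_u/B_u$. The weights $B_u\prod_{u<j<v}(1-\alpha_j\mathbf 1[x_j=x])$ lie in $[0,B]$ and are nondecreasing in $u$. Summation by parts gives $|\omega_v(x)|\le\eta_\tau B$.

Let $\tilde\nu=\nu-\omega$ and $E=(2\epsilon+\eta_\tau)B$. Let $a^*$ be an optimal action at $x=x_u$. According to $V_u$, the greedy action is at least as good as $a^*$. Therefore

$$\tilde\nu_{u+1}(x)\le(1-\alpha_u)\tilde\nu_u(x)+\alpha_u\Big[c(x,a^*)+E+\sum_yP(y|x,a^*)\tilde\nu_u(y)\Big].$$

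Since $c\ge1$, the function $U=\|\nu_\tau\|+(1+E)V^*$ satisfies

$$c(x,a^*)+E+\sum_yP(y|x,a^*)U(y)\le U(x).$$

Induction gives $\tilde\nu_u\le U$ for $\tau\le u\le t$. □

Comparison with an optimal policy gives no lower bound, since the greedy policy may be improper. We use instead the fact that a trajectory leaves any set about as often as it enters it. Sums over the lowest coordinates play a similar role in the study of consensus systems [18].

**Lemma 2** *Along every trajectory, for all $t\ge\tau$ and $x\in S$,*
$$\nu_t(x)\ge-\|\nu_\tau\|-(2\epsilon n+C\chi_\tau)B_t .$$

PROOF: Put $B=B_t$ and write $\nu(A)=\sum_{x\in A}\nu(x)$. All times below lie in $[\tau,t]$.

First suppose that a set $A$ and a level $\ell\le0$ satisfy

$$V_k\le\ell\text{ on }A,\qquad V_k\ge\ell\text{ off }A,\qquad\text{for all }u<k<v. \tag{1}$$

Let $f_k=\min(V_k-\ell,0)$. Checking the cases $x_k\in A$ and $x_k\notin A$, and using $f_k(T)=0$, we find

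$$\mathbf 1[x_k\in A]\,\delta_k\ge f_k(y_k)-f_k(x_k)\ge f_k(x_{k+1})-f_k(x_k).$$

Moreover $\|f_k\|\le2B$ and $\|f_{k+1}-f_k\|\le C\alpha_kB$. Multiply by $\alpha_k$ and sum by parts, bounding step $u$ separately. This gives

$$\nu_v(A)-\nu_u(A)\ge-\zeta,\qquad\text{where }\zeta=C\chi_\tau B. \tag{2}$$

The constant does not depend on $A$, $\ell$, $u$ or $v$.

Now define

$$\Delta=2(\epsilon B+\zeta),\qquad m_j=\|\nu_\tau\|+(n+1-j)\Delta,\qquad G_k(A)=\nu_k(A)+\sum_{j=1}^{|A|}m_j .$$

Every $G_\tau(A)$ is nonnegative. We claim that $G_k(A)\ge-\zeta$ for all $k$ and $A$. If not, let $v$ be the first time of failure, let $A$ be a failing set, and put $j=|A|\ge1$. Let $u<v$ be the last time at which $G_u(A)\ge0$.

For $u<k<v$ we have $G_k(A)<0$, while $G_k\ge-\zeta$ on every set. Comparing $A$ with the sets obtained by removing or adding one state gives

$$\nu_k(x)\le-m_j+\zeta\quad(x\in A),\qquad \nu_k(y)\ge-m_j+\Delta-\zeta\quad(y\in S\setminus A).$$

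So (1) holds with $\ell=-m_j+\Delta/2\le0$. Then (2) gives $G_v(A)\ge-\zeta$, a contradiction.

Taking $A=\{x\}$ in the claim yields $\nu_t(x)\ge-\|\nu_\tau\|-n\Delta-\zeta$. □

**Lemma 3** *Suppose the features can represent the constant function. Along every run with bounded weights, however the actions are chosen, $\sum_t\alpha_t(c_t-e_t)$ has bounded partial sums, where $e_t=\mathbf 1[y_t=T]V_t(x_{t+1})$.*

PROOF: Choose $\bar w$ with $\phi(x)\cdot\bar w=1$ on $S$. Then $\sum_{u<t}\alpha_u\delta_u=\bar w\cdot(w_t-w_0)$ is bounded. Also

$$c_u-e_u=\delta_u-\big(V_{u+1}(x_{u+1})-V_u(x_u)\big)+O(\alpha_u).$$

Multiply by $\alpha_u$ and sum by parts. □

It remains to construct the divergent example. The problem $M_N$ has $3N+2$ states: a start state $s$, a state $o$, and states $g_i,b_i,a_i$ for $1\le i\le N$. Its moves are

$$s\to g_i\to b_i\to o\quad(1\le i\le N),\qquad o\to a_N\to\cdots\to a_1\to T .$$

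At every state except $s$ and $a_1$, the agent may also wait. All actions cost 1. We also write $a_{N+1}$ for $o$.

Let $K^\circ$ be the identity matrix except for the entries $K^\circ(a_i,b_i)=K^\circ(b_i,a_i)=\epsilon$. To realize it, give $a_i$ and $b_i$ one shared feature of value $\sqrt\epsilon$ and private features of value $\sqrt{1-\epsilon}$. Give every other state a private feature of value 1. Finally, define

$$V^\circ(s)=0,\qquad V^\circ(g_i)=\frac i{N+1},\qquad V^\circ(b_i)=1,\qquad V^\circ(a_i)=V^\circ(o)=2 .$$

The states $a_i$ form the chain, the states $b_i$ supply the pushes, and the states $g_i$ make the agent deliver them in the right order.

**Lemma 4** *Let $0<\epsilon<1$ and $1<\mu<1/\epsilon$. Put $\rho=(1-\epsilon^2)/(1-\epsilon^2/\mu)<1$, and choose $N\ge2$ with $\rho^N<1-\epsilon\mu$. Run V(0) on $M_N$ from $V_0=\theta V^\circ$, where $\theta>0$. Suppose $K$ has unit diagonal and is close enough to $K^\circ$, and $\alpha_0$ is small enough. Then every episode ends, episode $k$ lasts at least $c\mu^{k/N}$ steps for some $c>0$, and $\|w_t\|\to\infty$.*

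PROOF: We first study an idealized process and then show that V(0) follows it.

*The ideal process.* Let $x$ be a state at which waiting is allowed, and let $y$ be its successor. To *raise* $x$ means to replace $V$ by

$$V+\frac{\max(0,V(y)-V(x))}{1-K(y,x)}\,K(\cdot,x).$$

Ideal episode $i$ raises $g_i,b_i,o,a_N,\dots,a_2$, in that order. An ideal *round* consists of episodes $1,\dots,N$. Each raise is continuous in $(V,K)$, and is Lipschitz and positively homogeneous in $V$. Until further notice, take $K=K^\circ$.

Write

$$D=V(o)-V(b_N),\qquad \sigma_i=V(a_{i+1})-V(a_i)\quad(1\le i\le N).$$

For positive constants $\kappa$ and $\Gamma$ to be chosen, let $\mathcal C_\eta$ be the set of $V$ with $D>0$ which satisfy:

1. $|V(b_i)-V(b_N)|\le\eta D$ for all $i$, and $|\sigma_N|\le\eta D$.
2. $\sigma_1\ge\dots\ge\sigma_{N-1}\ge0$, and $\sigma_i\le\epsilon\rho^iD/\mu$ for $i<N$.
3. The sequence $V(g_1),\dots,V(g_N),V(b_N)$ increases in steps of at least $\kappa D$.
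4. $\|V\|\le\Gamma D$.

This set is a cone, and its section $D=1$ is compact. It contains $V^\circ$ if $\kappa\le1/(N+1)$ and $\Gamma\ge2$.

*One round from $\mathcal C_0$.* Given $V\in\mathcal C_0$, define $d_i$ and $h_i$ for $i\le N+1$ by

$$h_1=0,\qquad d_i=D-\epsilon h_i,\qquad h_{i+1}=h_i+\epsilon d_i-\sigma_i .$$

Thus $d_1=D$ and

$$d_{i+1}=(1-\epsilon^2)d_i+\epsilon\sigma_i. \tag{3}$$

Condition 2 gives $\epsilon d_1>\sigma_1$. If $\epsilon d_i>\sigma_i$ and $i<N$, then (3) gives $\epsilon d_{i+1}>\sigma_i\ge\sigma_{i+1}$. Hence $\epsilon d_i>\sigma_i$ for all $i\le N$, and so

$$D=d_1>d_2>\dots>d_{N+1}>0,\qquad h_2,\dots,h_{N+1}>0. \tag{4}$$

Since $\rho=1-\epsilon^2+\epsilon^2\rho/\mu$, another induction using (3) and condition 2 gives

$$d_{i+1}\le\rho^iD. \tag{5}$$

We claim that episode $i$ raises $g_i$ to the level $V(o)-d_i$, raises $b_i$ by $d_i$, and raises $a_{i+1}$ by $h_{i+1}$, and that its other raises do nothing. Here $V(o)$ is the value at the start of the round.

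Assume this for the earlier episodes. Then $a_i$ has been raised by $h_i$, which has lifted $b_i$ by $\epsilon h_i$. So $b_i$ lies $d_i$ below $o$, and the claims about $g_i$ and $b_i$ follow. Raising $b_i$ lifts $a_i$ by a further $\epsilon d_i$. Consequently $a_i$ now exceeds $a_{i+1}$ by $h_i+\epsilon d_i-\sigma_i=h_{i+1}$.

The chain states with indices above $i+1$ are processed before $a_{i+1}$ changes. They still have their original nonnegative differences from their successors, so they do not move. Each $a_j$ with $2\le j\le i$ lies $\epsilon d_j>0$ above its successor, so it does not move either. This proves the claim.

Use primes for quantities at the end of the round. We have

$$V'(b_i)=V(o),\quad V'(g_i)=V(o)-d_i,\quad \sigma'_i=\epsilon d_{i+1}\ \ (i<N),\quad\sigma'_N=0,$$

and, by (5),

$$D'=h_{N+1}=\frac{D-d_{N+1}}\epsilon\ge\frac{1-\rho^N}\epsilon D>\mu D. \tag{6}$$

By (4), (5) and (6), $V'$ satisfies condition 2 strictly.

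The new steps in condition 3 are $d_i-d_{i+1}$ for $i<N$, and $d_N$. Divided by $D'$, these are positive continuous functions of $(\sigma_1,\dots,\sigma_{N-1})/D$. That vector ranges over a compact set which does not depend on $\kappa$ or $\Gamma$. So we can fix $\kappa$ small enough that condition 3 always holds strictly for $V'$.

No chain value rises by more than $2D/\epsilon$, and the values of $b_i$ and $g_i$ rise to at most $V(o)$. Thus $\|V'\|\le(\Gamma+2/\epsilon)D$. Fix $\Gamma$ so large that this is less than $\Gamma\mu D$. Then condition 4 holds strictly too.

Finally, at the start of episode $i$, the states $g_j$ with $j<i$ have values at least $V(o)-D=V(b_N)$. By condition 3, $g_i$ is therefore the greedy choice at $s$, with margin at least $\kappa D$.

*One round from $\mathcal C_\eta$.* By continuity and compactness, for small $\eta>0$ the following facts persist throughout $\mathcal C_\eta$:

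- The raises identified above have size at least a fixed positive multiple of $D$.
- Each $g_i$ is greedy in its turn, with margin at least $\kappa D/2$.
- $D'>\mu D$, and $V'$ satisfies conditions 2–4 strictly.

The argument for the claim shows that only one additional raise can now occur: if $\sigma_N<0$, then $o$ rises by at most $\eta D$ in episode 1. Hence the values $V'(b_i)$ differ by at most $\eta D<\eta D'$, and $\sigma_N'=0$. So condition 1 also holds strictly.

Fix such an $\eta$. By compactness and homogeneity there is a tolerance $\eta'>0$ with the following property. If a process starts a round in $\mathcal C_\eta$ and stays within $\eta'D$ of the ideal process after each state visited, then it chooses $g_1,\dots,g_N$ in order and ends in $\mathcal C_\eta$ with $D'\ge\mu D$. Replacing $K^\circ$ by a close enough $K$ uses at most half of this tolerance.

*The actual process.* At a state $x$ where waiting is allowed, V(0) waits if $V(x)<V(y)$ and moves if $V(x)>V(y)$. Each waiting step has $\delta_t=1$ and adds $\alpha_tK(\cdot,x)$ to $V$. Since $\sum_t\alpha_t=\infty$, the wait ends, and its total effect is within $O(\alpha_0)$ of a raise.

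Each move changes $V$ by at most $\alpha_0(1+2\|V\|)$, and a round contains only $N(N+4)$ moves. Raises are Lipschitz, so induction over these moves bounds the deviation within a round by $O(\alpha_0(1+D))$. The implied constant is the same for every round. For small $\alpha_0$ this deviation is below $\eta'D/2$ whenever $D\ge\theta$.

By induction, after $r$ rounds the actual process is in $\mathcal C_\eta$ with $D\ge\theta\mu^r$. Each episode of the next round raises some $b_i$ by at least a fixed multiple of $D$, in steps of size at most $\alpha_0$. This gives the bound on episode lengths. Throughout that round $V(o)-V(g_1)\ge D/2$, provided the tolerances were chosen small. Hence $\|w_t\|\to\infty$. □

The tolerance in this proof lets it cover three standard variations.

**Corollary 1** *In the setting of Lemma 4:*

*(a) The conclusions also hold for V(λ) with accumulating traces, for each $\lambda<1$.*

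*(b) Suppose each available next state $y$ is chosen with probability proportional to $e^{-\beta V_t(y)}$, for a fixed $\beta>0$. Let $\alpha_t=\alpha_0(t+1)^{-a}$, with $1/2<a<1$ and $\alpha_0$ small. Then the conclusions hold with probability tending to 1 as $\theta\to\infty$.*

*(c) Greedy V(0) with a discount factor $\gamma\in(0,1)$ eventually waits in one state forever.*

PROOF: (a) During a wait at $x$, the trace is a positive multiple of $\phi(x)$ plus a geometrically decaying remainder. The remainder contributes $O(\alpha_0)$ over the whole wait. Traces are bounded, so the estimate for moves changes only by a constant factor.

(b) Take $\theta\ge1$. The proof of Lemma 4 goes through if every action is within $\eta''D$ of greedy, for a small fixed $\eta''>0$. Indeed, each wait is then within $O(\eta''D+\alpha_0)$ of a raise. A given step violates this condition with probability at most $Ne^{-\beta\eta''D}$.

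Until the first violation, the sum of all learning rates used is $O(D)$, where $D$ belongs to the current round. So the number of steps taken is $O(D^{1/(1-a)})$. The conditional probability of a first violation in that round is therefore $O(D^{1/(1-a)}e^{-\beta\eta''D})$. Since $D\ge\theta\mu^r$ after $r$ rounds, the sum of these bounds tends to 0 as $\theta\to\infty$.

(c) Discounting leaves the greedy comparisons unchanged. A waiting step now has $\delta_t=1-(1-\gamma)V_t(x)$, and a wait which ends is still within $O(\alpha_0(1+\|V\|))$ of a raise. If every wait ended, the proof of Lemma 4 would show that waiting raises $b_N$ to arbitrarily high values. But waiting cannot raise a value above $1/(1-\gamma)$. □
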